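# Limits of the Oracle Property in Sequential Estimation of a Sparse Loading Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-orthogonal loadings can make a factor model sparser and easier to interpret. Liu and Wang (2025) estimate them one column at a time with the minimax concave penalty, and prove that the oracle estimator is a local minimizer at each step. We study how far this extends to the global minimizer, which defines their estimator. Suppose that the data are Gaussian with fixed dimension, the noise covariance is nonsingular, and the sparsest loading matrix is identified by a margin of $g\ge1$ entries. With sample size $n$ and a small tuning parameter $\lambda$, the two estimators then differ with probability $O(n^{-g/2}+\lambda^{g+1}+e^{-cn\lambda^2})$. For every $g$, a three-factor example shows that both polynomial terms are sharp when $\sqrt n\lambda$ is large. For $g=1$, the mean squared error in this example diverges. A second example has growing dimension and independent noise, and meets all the conditions of Liu and Wang. There the oracle property fails with probability tending to one. In fixed dimension, a bound on the column norms removes the polynomial terms.

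## 1 Introduction

Factor models describe many time series through a few latent processes. When the noise is serially uncorrelated, the loading space can be estimated from lagged autocovariances (Lam et al., 2011). Interpreting the factors also requires a basis of that space, preferably one with many zeros. Wu et al. (2026) consider sparse orthogonal loadings. Liu and Wang (2025), hereafter LW, drop orthogonality and aim at the sparsest basis of the whole space. They compute its columns in sequence, using the minimax concave penalty (MCP) of Zhang (2010).

The main guarantee in LW, their Theorem 2, is an oracle property in the sense of Fan and Li (2001). Their estimator is defined by minimizing nonconvex criteria, while their proof shows that the oracle estimator is a local minimizer. In regression, the step from local to global minimizers has been taken under suitable design conditions (Kim and Kwon, 2012; Zhang and Zhang, 2012). For non-orthogonal loadings, the closest recent work is Cui et al. (2026). They obtain oracle inference for rotations with folded concave losses, and they also work with local optima.

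Non-orthogonal models have a known difficulty: fitted factors can become nearly collinear (Browne, 2001). Diverging components likewise occur in tensor approximation (de Silva and Lim, 2008) and in sparse matrix products (Le et al., 2023). A sequential method might seem protected, because it never revises an earlier column. We show that a later column can still magnify the estimation error of earlier columns by a factor of order $\sqrt n$, and use that error to create zeros.

We obtain three results, all for Gaussian models with an identified sparsest loading matrix.

1. In fixed dimension with nonsingular noise, the oracle property extends to the global minimizer, for any number of factors. We bound the failure probability in terms of an identification margin.
2. The polynomial part of this bound is sharp for every margin. Thus the selection error need not be exponentially small, and the mean squared error can diverge. With singular noise, which LW allow, the oracle property itself can fail.
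3. In growing dimension, it can fail even with independent noise. In our example, once the dimension is at least $n^{1/5}$, it fails for every tuning sequence allowed by LW, up to a factor of two in their upper limit.

The second result differs from the risk bounds of Leeb and Pötscher (2008), which use parameters that move with $n$. Here the parameter is fixed and the loss is not rescaled. Our upper bound combines a count of zero patterns with the volume of a tube around a set of degenerate matrices. The use of such volumes to bound the probability of ill-conditioning is familiar from Demmel (1988).

Section 2 gives the model and the two examples, and Section 3 recalls the estimator. Section 4 states the results, and Section 5 concludes. All remaining proofs are in the Supplementary Material.

## 2 Model

We begin with notation. The number of nonzero entries of a vector is $\|v\|_0$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $A$, $\mathcal M(A)$ is its column space and $A_{[Z]}$ consists of its rows in the set $Z$. For $w\in\mathbb R^r$, let $w_{\ge i}=(w_i,\dots,w_r)$. The coordinate vectors are $e_1,e_2,\dots$. The positive constants $c$ and $C$ may change between occurrences.

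We observe the $p$-dimensional series
$$x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $A=(a_1,\dots,a_r)$ has rank $r\ge2$. Let $\mathcal M_i$ be the span of $a_1,\dots,a_i$, with $\mathcal M_0=\{0\}$ and $\mathcal M=\mathcal M_r$. As in LW, the target is
$$Q=(q_1,\dots,q_r),\qquad q_i=a_i/\operatorname{dist}(a_i,\mathcal M_{i-1}).$$
Write $\mathcal V_i$ for the support of $q_i$ and $\mathcal N_i$ for its complement. Their sizes are $m_i$ and $z_i=p-m_i$. Let $b$ be the smallest absolute value of a nonzero entry of $Q$.

**Definition 1.** Let $g\ge1$ be an integer. The matrix $Q$ has *margin* $g$ if $m_1\ge g+1$ and, for every $i$,
$$\|v\|_0\ge m_i+g\qquad\text{for all }v\in\mathcal M\setminus(\mathcal M_{i-1}\cup\mathbb Rq_i).$$

Margin one means that $2\le m_1<\dots<m_r$ and that the sparsest basis of $\mathcal M$ is $Q$, uniquely up to order and scale.

**Example 1.** Let $r=3$ and $N=g+3$. The rows of $A$ form four groups, and the values of $y$ within each group are distinct.

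| Group | Row | Range of $y$ | Size |
|---|---|---|---|
| $G_1$ | $(1,0,y)$ | $[1,2]$ | $2N$ |
| $G_2$ | $(0,1,y)$ | $[1,2]$ | $3N$ |
| $G_3$ | $(1,y,0)$ | $[2,3]$ | $g+2$ |
| $B$ | $(1,1,y)$ | $[5,6]$ | $N$ |

Here $(z_1,z_2,z_3)=(3N,2N,g+2)$. A vector of $\mathcal M_2$ that is not a multiple of $a_1$ or $a_2$ has at most $N$ zeros.

A vector $w_1a_1+w_2a_2+a_3\ne a_3$ has at most one zero in each group. Zeros in two of $G_1,G_2,B$ force $w_1,w_2<0$, which excludes a zero in $G_3$. Zeros in all three are impossible because $2+2<5$. Such a vector therefore has at most two zeros, and two can be attained. So the margin is exactly $g$.

With $g=0$, the same construction has distinct $m_i$ but several sparsest bases. Uniqueness must therefore be assumed in addition to $m_1<\dots<m_r$.

**Example 2.** Let $r=4$ and $N\ge2g+5$. Within each group, $y$ now runs through an equally spaced grid of its range.

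| Group | Row | Range of $y$ | Size |
|---|---|---|---|
| $G_1$ | $(1,0,y,0)$ | $[1,2]$ | $N$ |
| $G_2$ | $(0,1,y,0)$ | $[1,2]$ | $2N$ |
| $G_3$ | $(1,0,0,y)$ | $[1,2]$ | $2N$ |
| $G_4$ | $(0,1,0,y)$ | $[1,2]$ | $2N$ |
| $G_5$ | $(0,0,1,1)$ | | $3N-g-2$ |
| $B$ | $(1,1,0,y)$ | $[5,6]$ | $N$ |

Here $p=11N-g-2$ and $(z_1,\dots,z_4)=(7N-g-2,\ 6N-g-2,\ 5N,\ 3N)$.

On each group, $Aw$ is an affine function of $y$. Let $\omega(w)$ be the total size of the groups where this function vanishes identically, plus the number of other groups where it has a root in the range. Then $Aw$ has at most $\omega(w)$ zeros.

If $w\neq0$ and $Aw$ vanishes on two groups, then $w$ is proportional to some $e_i$ or to $e_1-e_2$. We have $\omega(e_i)=z_i$ and $\omega(e_1-e_2)=4N-g-2$.

For any other $w\ne0$, either $\omega(w)\le2N+5$ or $Aw$ vanishes on $G_5$. In the second case, $w_3=w_4=0$ gives no further root. Otherwise we may take $w=(w_1,w_2,-1,1)$. There is then at most one root in $G_1\cup G_3$ and at most one in $G_2\cup G_4$. If both occur, $|w_1+w_2|\le4$ and there is no root in $B$. Hence
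$$\omega(w)\le z_i-g\qquad\text{whenever }w_{\ge i}\ne0\text{ and }w\notin\mathbb Re_i,\tag{1}$$
and $Q$ has margin $g$.

In both examples, the first two factors have proportional loadings on $B$.

## 3 Estimation

### 3.1 The standard estimation method

Fix $h_0\ge1$, and define
$$\hat\Sigma(h)=\frac1{n-h}\sum_{t=1}^{n-h}x_tx_{t+h}^\top,\qquad \hat M=\sum_{h=1}^{h_0}\hat\Sigma(h)\hat\Sigma(h)^\top .$$
Their population versions are $\Sigma(h)$ and $M$. The estimator of Lam et al. (2011) is the projector $\hat P$ onto the $r$ leading eigenvectors of $\hat M$. Let $P$ be the projector onto $\mathcal M$, and put $\eta=\|\hat P-P\|$.

### 3.2 Estimation with regularization

Fix $\gamma>1$; LW take $\gamma=3$. The MCP is $\mathcal P(u)=\lambda u-u^2/(2\gamma)$ for $0\le u\le\gamma\lambda$. For larger $u$ it equals $L=\gamma\lambda^2/2$.

Given $\hat q_1,\dots,\hat q_{i-1}$, let $H_i$ project onto their orthogonal complement. The next column $\hat q_i$ is a global minimizer of
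$$F_i(v)=\phi_i(v)+\sum_{j=1}^p\mathcal P(|v_j|)\quad\text{subject to }\|H_iv\|=1,\tag{2}$$
where $\phi_i(v)=\|(I-\hat P)H_iv\|^2$. This is the criterion of LW up to a constant, since $\frac12\|\hat P-ss^\top\|_F^2=\frac{r-1}2+\|(I-\hat P)s\|^2$ for a unit vector $s$.

We write $\hat Q$ for any measurable choice of these minimizers. Adding the constraint $\|v\|\le K$ at every step gives the *bounded estimator* $\hat Q^{(K)}$. The *oracle estimator* $\hat Q^{or}$ follows the same recursion with no penalty, but requires $v$ to be supported on $\mathcal V_i$. All comparisons of matrices are up to column signs.

**Remark 1.** The minimum in (2) is attained. Write $v=H_iv+(\hat q_1,\dots,\hat q_{i-1})\beta$. Along a minimizing sequence, we may assume that $\{j:|v_j|<\gamma\lambda\}$ is constant. Replace $\beta$ by the shortest vector that gives the same entries of $v$ on this set. The sequence becomes bounded, and $F_i$ does not increase.

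## 4 Theoretical properties

We use the following conditions.

**(A1)** $Q$ has margin $g\ge1$.

**(A2)** The factors form a centered stationary Gaussian process with bounded spectral density. The $\varepsilon_t$ are independent $N(0,\Sigma_\varepsilon)$ vectors, independent of the factors. The matrix $M$ has rank $r$.

**(A3)** $\Sigma_\varepsilon$ is positive definite.

In Theorems 1 and 2, the model is fixed, including $p$. Constants may depend on the model, $\gamma$ and $h_0$, but not on $n$ or $\lambda$.

**Theorem 1.** *Under (A1), the following hold for $0<\lambda\le c$.*

*(i) If $\eta\le c\lambda$, then either $\hat Q=\hat Q^{or}$, or some column $\hat q_i$ with $i\ge3$ has the wrong support and satisfies $\|\hat q_i\|\ge c/\eta$.*

*(ii) Under (A2) and (A3),*
$$\Pr(\hat Q\ne\hat Q^{or})\le C\big(n^{-g/2}+\lambda^{g+1}+e^{-cn\lambda^2}\big).$$

*(iii) Under (A2), the bounded estimator with $K=1/\lambda$ satisfies*
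$$\Pr(\hat Q^{(K)}\ne\hat Q^{or})\le Ce^{-cn\lambda^2},\qquad \mathrm E\|\hat Q^{(K)}-Q\|^2\le C/n .$$

Part (ii) gives the global oracle property whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$. By part (i), only the exponential term is needed when $r=2$. With three factors, both polynomial terms are needed.

**Theorem 2.** *(i) Consider Example 1 with any $g\ge1$, under (A2) and (A3). For $Cn^{-1/2}\le\lambda\le c$,*
$$\Pr\big(\hat Q\text{ has the wrong support and }\|\hat Q-Q\|\ge c\sqrt n\big)\ge c\big(n^{-g/2}+\lambda^{g+1}\big).$$

*(ii) There is a model with $r=3$ and $p=45$ that satisfies (A1) and (A2), has singular $\Sigma_\varepsilon$, and gives $\|\hat Q\|\to\infty$ in probability whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$.*

For $C\sqrt{\log n/n}\le\lambda\le c$, the failure probability in Example 1 thus has exact order $n^{-g/2}+\lambda^{g+1}$. Taking $g=1$ gives a model with 27 series in which, even for $\Sigma_\varepsilon=I$,
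$$\mathrm E\|\hat Q-Q\|\ge c,\qquad \mathrm E\|\hat Q-Q\|^2\ge c\sqrt n$$
throughout the range in Theorem 2(i). Part (ii) shows that the convergence rate of $\hat P$ alone cannot imply the global oracle property.

We next let $p$ grow. For strong factors with $\sum_im_i\asymp p$, Theorem 2 of LW asserts support recovery and $\|\hat Q-Q\|=O_p(n^{-1/2})$. It assumes their Conditions (C1)–(C8), distinct $m_i$, $\sqrt n\lambda\to\infty$ and $\gamma\lambda<b$.

In Example 2, let the $\varepsilon_t$ be independent $N(0,I_p)$ vectors, independent of $f_t=(A^\top A/p)^{-1/2}\tilde f_t$. The components of $\tilde f_t$ are independent stationary Gaussian AR(1) processes with unit variance and coefficients $1/2,1/3,1/4,1/5$.

**Theorem 3.** *Fix $g\ge1$ and let $n,p\to\infty$. This model satisfies (A1)–(A3) and Conditions (C1)–(C8) of LW, with strong factors and $b\asymp p^{-1/2}$. Suppose that*
$$\sqrt n\lambda\to\infty,\qquad 2\gamma\lambda\le b,\qquad p^{g+3}(\lambda\sqrt p)^{g+1}\to\infty.\tag{3}$$

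*(i) We have $\Pr(\|\hat Q-Q\|\ge b/2)\to1$. Consequently, $\sqrt n\|\hat Q-Q\|\to\infty$ in probability and $\Pr(\hat Q=\hat Q^{or})\to0$.*

*(ii) If also $p^{3/2}\lambda\to0$, then $\|\hat Q\|\to\infty$ in probability, whereas $\Pr(\hat Q^{(K)}=\hat Q^{or})\to1$ for every sufficiently large constant $K$.*

For $g=1$, the last condition in (3) is $p^5\lambda^2\to\infty$. It follows from the first whenever $p\ge n^{1/5}$. For instance, both parts apply to $p\asymp n^{1/5}$ and $\lambda=n^{-2/5}$.

**Remark 2.** The cause is the same in both examples. On $B$, a suitable difference of $\hat q_1$ and $\hat q_2$ consists only of estimation error. Adding $\sqrt n$ times this difference to a candidate leaves $\phi_i$ unchanged. The large entries created outside $B$ cost only $L$ each. Within $B$, the magnified error acts as an extra random regressor, and a chance fit produces extra zeros.

**Remark 3.** These results concern global minimizers. They do not contradict the local minimality proved by LW, and they do not describe the output of their algorithm from its varimax starting point. Both examples use exactly proportional loadings on a group, and the margin in Theorem 3 stays bounded as $p$ grows.

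## 5 Conclusion

For identified Gaussian models of fixed dimension with nonsingular noise, the oracle property of the sequential MCP estimator extends to global minimizers. The exponents in its failure probability are determined by the identification margin and cannot be improved in general. The extension can fail when the noise is singular or the dimension grows. In fixed dimension, the constraint $\|v\|\le1/\lambda$ restores an exponentially small selection error and a mean squared error of order $1/n$, with no further tuning parameter.

---

# Supplementary Material

## A Proof of Theorems

The lemmas cited here are stated and proved in Section B.

For fixed $p$, collect $\hat\Sigma(1),\dots,\hat\Sigma(h_0)$ in a vector $\hat\theta$ with mean $\theta$. Let $U\sim N(0,I_r)$ be independent of the data, and put
$$X=\sqrt n(\hat\theta-\theta),\qquad R=\|(X,U)\|.$$
Since $M$ has rank $r$, $\hat P$ is analytic in $\hat\theta$ near $\theta$, and $\eta\le\min(1,CR/\sqrt n)$.

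Every nearby loading space can be produced by a suitable $\hat\theta$. Indeed, if $Q'$ is near $Q$ and $P'$ projects onto $\mathcal M(Q')$, then
$$\hat\theta=(P'\Sigma(h))_{h\le h_0}\quad\text{gives}\quad\hat P=P'.\tag{4}$$
This choice is smooth in $Q'$ and equals $\theta$ at $Q'=Q$.

### A.1 Proof of Theorem 1

**Part (i).** Let $\hat q_i$ be the first column that differs from the oracle. Lemma 2 provides a set $Z\not\subseteq\mathcal N_i$ with $|Z|\ge z_i$, a matrix $\tilde Q$ and a vector $w$.

After rescaling $w$ by a factor of order one, apply Lemma 4 with $\rho=C\eta$. It gives $i\ge3$ and $\|w\|\ge c/\eta$. (If $\eta=0$, it applies with every small $\rho>0$, so no such column exists.) Lemma 2(c) then yields $\|\hat q_i\|\ge c/\eta$. By Lemma 1(b), feasible vectors supported on $\mathcal V_i$ are bounded. Hence the support is wrong.

**Part (ii).** We may assume that $\sqrt n\lambda$ is large, since otherwise the bound is trivial. By Lemma 5(a), the event $R>c\sqrt n\lambda$ has probability at most $Ce^{-cn\lambda^2}$. We work on its complement and fix the first index $i$ at which the estimators differ.

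In the matrix $\tilde Q$ of Lemma 2, multiply column $l$ by $1+U_l/\sqrt n$ for each $l<i$. Divide $w_l$ by the same factor, so that $\tilde Qw$ is unchanged. Call the new matrix $\bar Q$.

It lies in the affine space $\mathcal G$ of Lemma 4, whose dimension we denote by $d$. By (4) and Lemma 1(c), the map $(\hat\theta,U/\sqrt n)\mapsto\bar Q$ has a smooth right inverse near $Q$. Its differential is therefore onto, and Lemma 5(b) applies to $\sqrt n(\bar Q-Q)$.

Suppose that $\ell-1\le R<\ell$ for a positive integer $\ell$. Then $\eta$ and $\|\bar Q-Q\|$ are at most $\rho=C\ell/\sqrt n$. Lemmas 2 and 4 leave two possibilities:

- $|Z|=z_i$, and $\bar Q$ is within $C\rho\,\ell n^{-1/2}$ of $\mathcal B_g$;
- $|Z|>z_i$, and $\bar Q$ is within $C\rho\lambda$ of $\mathcal B_{g+1}$.

By the volume bound in Section C, $\sqrt n(\bar Q-Q)$ lies in a deterministic set of volume at most $C\ell^d\{(\ell/\sqrt n)^g+\lambda^{g+1}\}$. The probability of failure at step $i$ is thus at most
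$$C\sum_{\ell\ge1}\ell^{d+g}e^{-c\ell^2}\big(n^{-g/2}+\lambda^{g+1}\big).$$
The series converges, and summing over $i$ proves (ii).

**Part (iii).** The proof of (i) also covers the bounded estimator. If $\eta/\lambda$ is below a sufficiently small constant, a non-oracle column would have norm greater than $1/\lambda$, which is impossible. Lemma 5(a) gives the probability bound. The mean squared error is at most
$$C\,\mathrm E\eta^2+C\lambda^{-2}e^{-cn\lambda^2}\le C/n.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**Part (i).** Number the rows of $B$ as $1,\dots,N$. For $\hat P$ near $P$, let $\hat s$ be the unit vector in the range of $\hat P$ orthogonal to $\hat q_1^{or}$ and $\hat q_2^{or}$, with its sign chosen continuously. Consider these minors of $(\hat q_1^{or},\hat q_2^{or},\hat s)$:

- $D_0$, on rows $1,2$ and the first two columns;
- $D_j$, on rows $1,2,j$, for $3\le j\le N$;
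- $D_*$, on three fixed rows of $G_3$.

They are analytic in $\hat\theta$ and vanish at $\theta$.

*Step 1: their differentials are linearly independent.* Use (4), with the first two columns of $Q'$ on the true supports. By Lemma 1(c), each minor equals the corresponding minor of $Q'$ times a smooth nonzero factor.

Perturbing $q_1$ in row $j$, for $3\le j\le N$, changes only $D_j$. The derivative is nonzero because $y_1\ne y_2$. Perturbing $q_3$ in one of the chosen rows of $G_3$ changes only $D_*$, again with nonzero derivative. Finally, perturbing $q_1$ in row 1 changes $D_0$ to first order. The resulting Jacobian is triangular and nonsingular.

*Step 2: the value at the oracle.* Suppose that the first two columns are the oracle columns, and put $s=H_3\hat q_3^{or}$ and $\phi=\phi_3(\hat q_3^{or})$. The unit vector $s$ is orthogonal to those two columns and lies within $\sqrt\phi$ of the range of $\hat P$. It is therefore within $C\sqrt\phi$ of $\pm\hat s$.

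Replacing $\hat s$ by $s$ makes $D_*$ zero, because $\hat q_3^{or}$ vanishes on $G_3$. So $|D_*|\le C\sqrt\phi$. For small $\eta$ and $\lambda$, all nonzero oracle entries exceed $\gamma\lambda$ in absolute value. Hence
$$F_3(\hat q_3^{or})\ge(p-g-2)L+cD_*^2.\tag{5}$$

*Step 3: a competitor.* Let $(k,\delta)$ be either $(g+2,n^{-1/2})$ or $(g+3,\lambda)$, and let $\kappa$ be a small constant. By Step 1 and Lemma 5(c), the event
$$R\le C,\qquad \sqrt nD_0,\ \sqrt nD_*\in[1,2],\qquad \sqrt n|D_j|\le\kappa\delta\quad(3\le j\le k)$$
has probability at least $c\delta^{k-2}$.

On this event, choose $v=\hat s+\beta_1\hat q_1^{or}+\beta_2\hat q_2^{or}$ with $v_1=v_2=0$. Then $H_3v=\hat s$ and $\phi_3(v)=0$. Moreover, $|v_j|=|D_j/D_0|\le\kappa\delta$ for $3\le j\le k$. Set these entries to zero and renormalize. The resulting feasible vector $v'$ satisfies
$$F_3(v')\le(p-k)L+C\kappa^2\delta^2.$$
For small $\kappa$, this is below (5) for both choices of $(k,\delta)$. Thus $\hat Q\ne\hat Q^{or}$. Since $\eta\le Cn^{-1/2}\le c\lambda$ on the event, Theorem 1(i) completes the proof.

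**Part (ii).** Start from Example 1 with $g=3$, under (A2) and (A3). Add two exact copies of each of the first two series in $B$, including their noise. Now $p=45$ and $(z_1,z_2,z_3)=(18,12,5)$. The vector $a_1-a_2$ has ten zeros, and every competitor of $a_3$ has at most four. So (A1) holds with margin one.

The vector $\hat s$ is constant across copies, since it lies in the range of $\hat M$. So are the oracle columns, by their uniqueness. Perturbing all copies together as in Step 1 shows that $D_0$ has nonzero differential in the autocovariances of the distinct series. Lemma 5, applied to those series, gives $\Pr(D_0\ne0)\to1$.

The vector $v$ of Step 3 then has $\phi_3(v)=0$ and at least six zeros, so it beats the oracle. Theorem 1(i) and $\eta=O_p(n^{-1/2})$ give the conclusion. $\blacksquare$

### A.3 Proof of Theorem 3

*Step 1: the conditions.* The matrix $A^\top A/p$ has a positive definite limit. For each $i$, the limit of $A_{[\mathcal N_i]}^\top A_{[\mathcal N_i]}/p$ has kernel $\mathbb Re_i$. The nonzero entries of $A$ lie in $[1,6]$, and $m_i\asymp p$.

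These facts give the strength, separation and coherence conditions (C4), (C7) and (C8) of LW, as well as $b\asymp p^{-1/2}$. They also make the constants of Lemmas 1 and 2 uniform in $p$.

The mixing, moment and tail conditions (C1)–(C3) and (C6) hold for Gaussian AR(1) factors with independent standard normal noise. The nonzero eigenvalues of $M$ are $p^2\sum_{h\le h_0}l^{-2h}$ for $l=2,\dots,5$. They are distinct, which is (C5).

Each entry of $\hat\Sigma(h)$ has variance $O(1/n)$. Therefore $\|\hat M-M\|=O_p(p^2/\sqrt n)$ and $\eta=O_p(n^{-1/2})=o_p(\lambda)$. Note also that (3) implies $p=o(n)$.

*Step 2: the error on $B$.* Work on the event $\eta<c$. Let $u_1,u_2$ be the first two oracle columns, rescaled to have mean one on $B$. Put $\Delta=(u_1-u_2)_{[B]}$, and set $\Delta=0$ outside this event. By Lemma 1, every entry of $u_1$ on $B$ is within $C\sqrt p\,\eta$ of one.

We claim that $\Delta\ne0$ almost surely on $\{\eta<c\}$. It is analytic in $\hat P$ on this connected set. It is not identically zero, by Lemma 1(c). So it suffices to show that $\hat P$ has a density on the Grassmannian.

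For $n\ge(h_0+2)p$, consider data made of $p$ consecutive pairs $(v_j,e_j)$, each followed by $h_0$ zero vectors, with all remaining observations zero. Such data give an arbitrary $\hat\Sigma(1)$ and zero at lags $2,\dots,h_0$. The polynomial map from the data to $\hat M$ therefore has an image with nonempty interior.

By Sard's theorem, its differential is onto somewhere, and hence almost everywhere. Thus $\hat M$ has a density. So does $\hat P$, by the orthogonal invariance of Lebesgue measure on symmetric matrices. This proves the claim.

Let $\mathcal T$ consist of the vectors supported on $B$ and orthogonal to $\mathbf 1$ and $y=(y_j)_{j\in B}$. An orthogonal map that fixes $\mathcal T^\perp$ pointwise preserves $A$, the law of the data, and the support constraints for the first two columns. By uniqueness of the oracle, the projection of $\Delta$ onto $\mathcal T$ is spherically symmetric.

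Give its direction an independent chi-distributed radius, and add an independent normal component in the span of $\mathbf 1$ and $y$. (If the projection is zero, use an independent uniform direction.) On an enlarged probability space, this gives $\zeta\sim N(0,I_N)$ with
$$\Delta=\sigma(\zeta-\bar\zeta\mathbf 1)+\tau(y-\bar y\mathbf 1).\tag{6}$$
Here bars denote means over $B$, and $\sigma\ge0$ and $\tau$ are random. On $\{\eta<c\}$, they are almost surely not both zero.

*Step 3: part (i).* Put $k=g+3$. By (3), we can choose $\delta=o(\lambda\sqrt p)$ with $N^k\delta^{k-2}\to\infty$. Apply Lemma 6 to both $\zeta$ and $-\zeta$. With probability tending to one, there are $k$ rows of $B$ on which
$$\zeta_j=\alpha+\beta y_j+\xi_j,\qquad|\xi_j|\le\delta,$$
where $|\alpha|\le C$, $1\le|\beta|\le2$ and $\beta\tau\ge0$. Define
$$v=a_4-a_3-\frac{u_1-u_2}{\sigma\beta+\tau}+\chi u_1,\qquad \chi=\frac{\sigma(\alpha-\bar\zeta)-\tau\bar y}{\sigma\beta+\tau}.$$
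Since $|\sigma\beta+\tau|\ge\sigma+|\tau|$, we have $\chi=O_p(1)$. By (6), on the selected rows,
$$v_j=-\frac{\sigma\xi_j}{\sigma\beta+\tau}+\chi(u_{1j}-1)=o_p(\lambda\sqrt p).$$
Also, $v$ vanishes on $G_5$.

Suppose that the first three columns are the oracle columns. Then $H_4v=H_4(a_4-a_3)$ has norm of order $\sqrt p$, and $v'=v/\|H_4v\|$ has $\phi_4(v')\le C\eta^2$. As $|G_5|+k=z_4+1$,
$$F_4(v')\le(m_4-1)L+o_p(\lambda^2).\tag{7}$$

If every entry of $\hat Q$ on the true support had absolute value at least $\gamma\lambda$, Lemma 2(b) would give $\hat Q=\hat Q^{or}$. We would also have $F_4(\hat q_4)\ge m_4L$, contradicting (7). So, with probability tending to one, some entry is in error by at least $b-\gamma\lambda\ge b/2$. The other claims follow from $\sqrt n\,b\to\infty$ and Lemma 1(a).

*Step 4: part (ii).* By (i), it suffices to show the following for both $\hat Q$ and $\hat Q^{(K)}$. Along any sequence of realizations with $\eta=o(\lambda)$, the first non-oracle column cannot stay bounded.

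Suppose that it does, and pass to a subsequence on which its index $i$ is fixed. The vector $w$ in Lemma 2 is then bounded, so
$$\|Q_{[Z]}w\|^2\le C_1\lambda^2\max(1,|Z|-z_i).$$
Let $Z^*=\{j:(Qw)_j^2\le2C_1\lambda^2\}$. If $|Z|=z_i$, then $Z\subseteq Z^*$. Otherwise $|Z^*|>z_i$. In both cases, $|Z^*|\ge z_i$ and $Z^*\not\subseteq\mathcal N_i$.

Write $\sqrt p\,Qw=Aw'$. Along a further subsequence, $w'\to w^*$ with $w^*_{\ge i}\ne0$. On $Z^*$, the entries of $Aw'$ are $O(\lambda\sqrt p)=o(1/N)$.

Consider a group on which $Aw^*$ is not identically zero. The grid spacing is of order $1/N$, so this group eventually contains at most one row of $Z^*$. It contains none unless $Aw^*$ has a root in its range. Thus $|Z^*|\le\omega(w^*)$, and (1) forces $w^*\in\mathbb Re_i$. But then $Z^*\subseteq\mathcal N_i$ eventually, a contradiction. $\blacksquare$

## B Lemmas and Their Proofs

Lemmas 1–4 assume (A1). It implies that $Q_{[\mathcal N_i]}$ has kernel $\mathbb Re_i$. Otherwise some $v\in\mathcal M\setminus\mathbb Rq_i$ would be supported on $\mathcal V_i$, and $v$ or $v+q_i$ would violate Definition 1.

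Let $\nu$ be the smallest nonzero singular value among these $r$ matrices. The constants in Lemmas 1 and 2 depend only on $r$, $\gamma$, a lower bound for $\nu$ and an upper bound for $\|Q\|$. Since $\det Q^\top Q=1$, the singular values of $Q$ are then bounded below as well.

**Lemma 1.** *Suppose that $\eta\le c$, and form $H_i$ from the oracle columns.*

*(a) The oracle estimator is unique up to signs and analytic in $\hat P$. Moreover, $\|\hat Q^{or}-Q\|\le C\eta$ and $\phi_i(\hat q_i^{or})\le C\eta^2$.*

*(b) If $v$ is supported on $\mathcal V_i$, then $\|H_iv\|\ge c\|v\|$.*

*(c) Suppose that $\hat P$ projects onto $\mathcal M(Q')$, and that the first $l$ columns of $Q'$ are supported on $\mathcal V_1,\dots,\mathcal V_l$. Then the first $l$ oracle columns are multiples of them.*

*Proof.* Step $i$ is the generalized eigenvalue problem for the forms $\phi_i(v)$ and $\|H_iv\|^2$ on $\mathbb R^{\mathcal V_i}$.

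At $\hat P=P$, the first form is $\operatorname{dist}(v,\mathcal M)^2$. By the definition of $\nu$, this is at least $c\operatorname{dist}(v,\mathbb Rq_i)^2$. The second form dominates the first, is at most $\|v\|^2$, and equals one at $q_i$. It is therefore uniformly positive definite. The smallest eigenvalue is zero and simple, with a gap of at least $c$.

By induction on $i$, replacing $P$ by $\hat P$ perturbs both forms analytically and by $O(\eta)$. Perturbation of a simple eigenvalue gives (a) and (b). In (c), each of the stated columns successively has $\phi_i=0$, so uniqueness applies. $\blacksquare$

**Lemma 2.** *Suppose that $\lambda\le c$, $\eta\le c\lambda$, and the first $i-1$ columns are the oracle columns. Let $v$ minimize (2), possibly under a bound $\|v\|\le K$ with $K\ge C$. Put $Z=\{j:|v_j|<\gamma\lambda\}$.*

*(a) We have $|Z|\ge z_i$.*

*(b) If $Z\subseteq\mathcal N_i$, then $v=\pm\hat q_i^{or}$.*

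*(c) Put $\tilde Q=(\hat q_1^{or},\dots,\hat q_{i-1}^{or},q_i,\dots,q_r)$ and $\delta^2=(|Z|-z_i)\lambda^2+\eta^2$. If $\lambda\sqrt p\le c$, there is a vector $w$ with*
$$c\le\|w_{\ge i}\|\le C,\qquad\|v-\tilde Qw\|+\|\tilde Q_{[Z]}w\|\le C\delta.$$

*Proof.* Comparison with the oracle gives
$$\phi_i(v)+\sum_{j\in Z}\mathcal P(|v_j|)\le(|Z|-z_i)L+C\eta^2.\tag{8}$$
This proves (a). Since $\mathcal P(u)\ge u^2/(2\gamma)$ for $u\le\gamma\lambda$, it also gives $\phi_i(v)+\|v_{[Z]}\|^2\le C\delta^2$. Write $s=H_iv$.

In (b), we have $Z=\mathcal N_i$ and $\|v_{[Z]}\|\le C\eta$. By Lemma 1(b), $v$ is bounded, so the constraint $\|v\|\le K$ is inactive. The Lagrange condition in each nonzero coordinate is
$$2\{H_i(I-\hat P)s\}_j+\operatorname{sign}(v_j)\mathcal P'(|v_j|)=2\mu s_j.$$
Multiply by $v_j$ and sum. We have $u\mathcal P'(u)\le\mathcal P(u)$, and $\mathcal P'(|v_j|)=0$ outside $Z$. Hence (8) gives $0\le\mu\le C\eta^2$.

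It follows that $\mathcal P'(|v_j|)\le C\eta<\lambda/2$ whenever $v_j\ne0$. A nonzero entry in $Z$ would instead have $\mathcal P'(|v_j|)\ge\lambda-C\eta>\lambda/2$. So $v$ is supported on $\mathcal V_i$, and its penalty is $m_iL$. Therefore $\phi_i(v)\le\phi_i(\hat q_i^{or})$, and uniqueness proves (b).

For (c), write $Ps=Qw'$. Then $w'$ is bounded and $\|s-\tilde Qw'\|\le C\delta$. Since $\operatorname{dist}(s,\mathcal M_{i-1})\ge1-C\eta$, we have $\|w'_{\ge i}\|\ge c$. Finally, $v-s$ is a combination of the first $i-1$ columns of $\tilde Q$. Adding its coefficients to $w'$ gives $w$. $\blacksquare$

**Lemma 3.** *For an index set $Z'$, let $W=\{v\in\mathcal M:v_{[Z']}=0\}$. If $W\not\subseteq\mathcal M_{i-1}$ and $W\ne\mathbb Rq_i$, then*
$$|Z'|+\dim W-1\le z_i-g.$$

*Proof.* Call a nonzero vector of $W$ elementary if its support is minimal under inclusion. By induction on support size, every vector of $W$ is a sum of elementary vectors supported within its own support. The zeros of an elementary vector cut $W$ down to a line, so there are at least $|Z'|+\dim W-1$ of them. If some elementary vector lies outside $\mathcal M_{i-1}\cup\mathbb Rq_i$, Definition 1 gives the result.

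Otherwise $W=W'\oplus\mathbb Rq_i$, where $W'=W\cap\mathcal M_{i-1}\ne\{0\}$. Suppose that some $v\in W'$ has $v_j\ne0$ with $j\in\mathcal V_i$. Then a vector $q_i-\beta v$ vanishes at $j$. Its elementary summands also vanish there, so they all lie in $\mathcal M_{i-1}$. This is impossible.

Hence $W'$ is supported on the $z_i-|Z'|$ coordinates of $\mathcal N_i\setminus Z'$. It contains a nonzero vector that vanishes at $\dim W-2$ of them. Therefore
$$g+1\le m_1\le z_i-|Z'|-\dim W+2.\qquad\blacksquare$$

**Lemma 4.** *Fix $Q$ and $i$. Let $\mathcal G$ be the affine space of matrices whose $l$th column is supported on $\mathcal V_l$ for $l<i$ and equals $q_l$ for $l\ge i$. There are semialgebraic sets $\mathcal B_1\supseteq\mathcal B_2\supseteq\cdots$ in $\mathcal G$, with $\operatorname{codim}\mathcal B_k\ge k$, that have the following property.*

*Let $0<\rho\le c$ and $0\le\delta\le c$. Suppose that $\tilde Q\in\mathcal G$, $w$ and $Z$ satisfy*
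$$\|\tilde Q-Q\|\le\rho,\quad\|w_{\ge i}\|=1,\quad\|\tilde Q_{[Z]}w\|\le\delta,\quad|Z|\ge z_i,\quad Z\not\subseteq\mathcal N_i.$$
*Then $i\ge3$, $\|w\|\ge c/\rho$, and $\operatorname{dist}(\tilde Q,\mathcal B_k)\le C\rho\delta$ for $k=|Z|-z_i+g$.*

*Proof.* Let $I_j=\{l<i:j\in\mathcal V_l\}$ index the free entries of row $j$. For disjoint index sets $Z_0$ and $Y$, let $\mathcal B(Z_0,Y)$ consist of the $Q'\in\mathcal G$ such that $Q'_{[Z_0]}$ has full row rank and some $u\ne0$ satisfies
$$Q'_{[Z_0\cup Y]}u=0,\qquad u_{[I_j]}\ne0\quad\text{for all }j\in Y.$$
This set is semialgebraic, being a projection of a semialgebraic set.

To bound its dimension, first choose the rows outside $Y$. The direction of $u$ then has $r-1-|Z_0|$ free parameters. Given $u$, each row in $Y$ satisfies one nontrivial affine equation. The codimension is thus at least $|Z_0|+|Y|-r+1$. Let $\mathcal B_k$ be the union of the sets for which this number is at least $k$.

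Now take a small constant $\kappa$, and set
$$Y=\{j\in Z:\|w_{[I_j]}\|\ge\kappa/\rho\},\qquad Z'=Z\setminus Y.$$
For $j\in Z'$, we have $|(Qw)_j|\le\delta+\kappa$. There are only finitely many row submatrices of $Q$, so $w$ is within $C(\delta+\kappa)\le1/2$ of $\ker Q_{[Z']}$. The space $W$ of Lemma 3 is therefore not contained in $\mathcal M_{i-1}$.

If $W=\mathbb Rq_i$, then $w$ is bounded. For small $\rho$, this gives $Y=\emptyset$ and $Z\subseteq\mathcal N_i$, a contradiction. So Lemma 3 applies.

Choose $Z_0\subseteq Z'$ to index a row basis of $Q_{[Z']}$. Since $\dim W=r-|Z_0|$, we obtain
$$|Z_0|+|Y|-r+1\ge|Z|-z_i+g=k.$$
As $|Z_0|\le r-1$, the set $Y$ is nonempty, and $\|w\|\ge\kappa/\rho$. This excludes $i=1$. If $i=2$, a row $j\in Y$ would have $|(\tilde Qw)_j|\ge c\kappa/\rho-C>\delta$. So $i\ge3$.

The smallest singular value of the full-row-rank matrix $\tilde Q_{[Z_0]}$ is at least $c$. We can thus move $w$ by at most $C\delta$ to a vector $u$ with $\tilde Q_{[Z_0]}u=0$. For $j\in Y$, we then have $|(\tilde Qu)_j|\le C\delta$ and $\|u_{[I_j]}\|\ge\kappa/(2\rho)$. Changing the free entries of row $j$ by at most $C\rho\delta$ makes $(\tilde Qu)_j$ zero. The resulting matrix lies in $\mathcal B(Z_0,Y)\subseteq\mathcal B_k$. $\blacksquare$

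**Lemma 5.** *Fix a model satisfying (A2).*

*(a) For $0\le a\le\sqrt n$, we have $\Pr(R>a)\le Ce^{-ca^2}$.*

*Assume also (A3) and $n\ge C$. Let $\Phi$ be a smooth map into $\mathbb R^d$, defined near $(\theta,0)$, which vanishes there and has surjective differential. Put $\Phi_n=\sqrt n\,\Phi(\hat\theta,U/\sqrt n)$.*

*(b) For Borel sets $\mathcal A$ and $1\le\ell\le c\sqrt n$,*
$$\Pr(\Phi_n\in\mathcal A,\ \ell-1\le R<\ell)\le Ce^{-c\ell^2}\operatorname{vol}(\mathcal A).$$

*(c) For Borel sets $\mathcal A\subseteq[-2,2]^d$, we have $\Pr(\Phi_n\in\mathcal A,\ R\le C)\ge c\operatorname{vol}(\mathcal A)$.*

*Proof.* Stack the data in a vector $x\sim N(0,\Gamma)$ of length $np$. Then $\|\Gamma\|\le C$, and under (A3) also $\|\Gamma^{-1}\|\le C$.

We have $\sqrt n\,u^\top\hat\theta=x^\top T_ux$, where $T_u$ is symmetric and block banded. Its blocks at lag $h$ are $\sqrt n\,u_h/\{2(n-h)\}$, with $u_h$ the lag-$h$ part of $u$. The eigenvalues $\mu_j$ of $\Gamma^{1/2}T_u\Gamma^{1/2}$ therefore satisfy
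$$\max_j|\mu_j|\le C\|u\|/\sqrt n,\qquad\sum_j\mu_j^2\le C\|u\|^2.$$
Hence $\mathrm Ee^{u^\top X}\le e^{C\|u\|^2}$ for $\|u\|\le c\sqrt n$, which proves (a).

Under (A3), also $\sum_j\mu_j^2\ge c\|u\|^2$. At least $cn$ of the $\mu_j^2$ then exceed $c\|u\|^2/n$. So the characteristic function $\varphi$ of $X$ obeys
$$|\varphi(u)|=\prod_j(1+4\mu_j^2)^{-1/4}\le(1+c\|u\|^2/n)^{-cn}.$$
For large $n$, this has an integrable bound that does not depend on $n$.

For fixed $u$, $\log\varphi(u)=-\sum_j\mu_j^2+O(n^{-1/2})$. By Fourier inversion, $X$ has a bounded density $\psi_n$. It is uniformly within $o(1)$ of a centered normal density whose covariance has eigenvalues in $[c,C]$. In particular, $\psi_n$ is bounded below on any fixed ball for large $n$.

Tilting the law of $x$ by $e^{u^\top X}$, with $\|u\|\le c\sqrt n$, replaces $\Gamma$ by $(\Gamma^{-1}-2T_u)^{-1}$. Its eigenvalues are still bounded above and below, so the tilted density of $X$ is bounded too. Thus $\psi_n(v)\le C\exp(C\|u\|^2-u^\top v)$. Taking $u=cv$ gives $\psi_n(v)\le Ce^{-c\|v\|^2}$ for $\|v\|\le\sqrt n$.

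Finally, complete $\Phi$ to a local diffeomorphism. After scaling by $\sqrt n$, this map and its inverse have uniformly bounded derivatives on the region $R\le c\sqrt n$ and its image. Changing variables and integrating out the added coordinates gives (b) and (c). $\blacksquare$

**Lemma 6.** *Let $y_1,\dots,y_N$ be an equally spaced grid of $[5,6]$, and let the $\zeta_j$ be independent standard normal variables. Fix $k\ge3$, and suppose that $\delta\le1$ and $N^k\delta^{k-2}\to\infty$. With probability tending to one, there are $|\alpha|\le C$ and $\beta\in[1,2]$ such that $|\zeta_j-\alpha-\beta y_j|\le\delta$ for $k$ distinct indices.*

*Proof.* Fix $k$ separated subintervals of $[5,6]$, and consider tuples with one grid point in each. Call a tuple good if three conditions hold: its first $\zeta$-value lies in $[0,1]$; the line through its first two points has slope in $[1,2]$; and its other points are within vertical distance $\delta$ of that line. A tuple is good with probability of order $\delta^{k-2}$. The number $S$ of good tuples thus has $\mathrm ES\asymp N^k\delta^{k-2}$.

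Disjoint tuples are independent. Any two points of a good tuple determine its line to within $C\delta$ on $[5,6]$. Hence two tuples sharing one index are both good with probability at most $C\delta^{2k-4}$. If they share $l\ge2$ indices, the bound is $C\delta^{2k-2-l}$. Therefore
$$\frac{\operatorname{Var}S}{(\mathrm ES)^2}\le\frac CN+C\sum_{l=2}^kN^{-l}\delta^{2-l}.$$
The terms of the sum form a geometric sequence whose first and last terms tend to zero. Chebyshev's inequality gives $\Pr(S>0)\to1$. $\blacksquare$

## C Existing Results

We use the following consequence of the covering-number bounds for semialgebraic sets in Yomdin and Comte (2004, Chapter 5).

Let $\mathcal B\subseteq\mathbb R^d$ be semialgebraic of dimension at most $d-k$. In any ball of radius $\rho$, the points within distance $\rho\delta$ of $\mathcal B$ have volume at most $C\rho^d\delta^k$. The constant depends only on $d$ and on the number and degrees of the polynomials defining $\mathcal B$.

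## References

Browne, M. W. (2001). An overview of analytic rotation in exploratory factor analysis. *Multivariate Behavioral Research*, 36, 111–150.

Cui, C., Chen, Y., Ouyang, J., and Xu, G. (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30, 1084–1127.

Demmel, J. W. (1988). The probability that a numerical analysis problem is difficult. *Mathematics of Computation*, 50, 449–480.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika*, 99, 315–325.

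Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika*, 98, 901–918.

Le, Q.-T., Riccietti, E., and Gribonval, R. (2023). Does a sparse ReLU network training problem always admit an optimum? arXiv:2306.02666.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142, 201–211.

Liu, X. and Wang, X. (2025). Regularized estimation of loading matrix in factor models for high-dimensional time series. arXiv:2506.11232.

Wu, X., Dou, B., and Zhang, R. (2026). Sparse factor model for high dimensional time series. *Statistica Sinica*, 36, S153–S178.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 894–942.

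Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27, 576–593.
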